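\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}

\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\GT}{\boldsymbol{\Gamma}_T}
\newcommand{\lt}{\mathcal{L}_2}
\newcommand{\lte}{\mathcal{L}_{2e}}
\newcommand{\gra}{\mathscr{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\srg}{\mathrm{SRG}}
\newcommand{\fb}{\,\#\,}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inorm}[1]{\lVert#1\rVert_{\mathrm{I}}}
\newcommand{\dI}{\delta_{\mathrm{I}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{statement}{Statement}

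\begin{document}
\title{Spherical Scaled Relative Graph Separation\\ for Two Unbounded Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear feedback loops with two external inputs by means of scaled relative graphs (SRGs), allowing both open-loop systems to be unbounded. The main result concerns a path of well-posed loops that starts at a stable loop and whose SRGs stay an angle $\sigma_*>0$ apart on the Riemann sphere. Stability persists along the path if the finite-horizon SRGs of the two systems together jump by less than $\sigma_*$, and the closed-loop incremental gain is then at most $1/\sin\sigma_*$. Both constants are optimal. Gap-continuous paths have no jumps, so the result removes the technical assumption and the one-channel restriction from a recent theorem of Chen, Khong and Sepulchre. It also corrects that theorem, whose planar separation condition we show to be insufficient. The key step is an identity: in a stable loop, the distance between the SRGs equals its infimum over common finite horizons.
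\end{abstract}

\section{Introduction}
The scaled relative graph (SRG) represents an operator by a set of complex numbers that record the gains and angles of its increments \cite{Ryu,Chaffey23,Pates}. For feedback analysis it plays the role of a Nyquist diagram: one tries to deduce stability from the fact that the SRG of one system avoids the inverse SRG of the other \cite{Chaffey23}. The SRG sees only trajectories of finite energy. A further argument, usually a homotopy from a stable loop, is therefore needed to exclude the other trajectories.

Part of the literature deals with computing SRGs \cite{Pates,Nauta,KrebbekxHard}, and part with the stability theorems that use them. Homotopy theorems for two bounded systems are given in \cite{Chaffey23,Chaffey24,CKS25}. Unbounded systems can be treated through the hard SRG, which uses truncated trajectories \cite{CKS25}, or, for linear time-invariant (LTI) components, by adding encirclement information \cite{KrebbekxSISO,KrebbekxHard}.

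Our starting point is the theorem of Chen, Khong and Sepulchre \cite[Theorem~2]{CKS26}, which keeps the ordinary SRG and admits one unbounded system. That system must move continuously in an incremental gap, the other must be fixed and satisfy a second-order Lipschitz assumption, and one external input must vanish. The authors expect that ordinary stability can replace their assumption, and they list the two-channel case as open. We show below that the assumption forces linearity, and that the theorem can fail when both SRGs reach infinity.

This paper proves a homotopy theorem in which separation is measured on the Riemann sphere. As in \cite{CKS26}, the loops on the path are well-posed, the first one is stable, and the separation is uniform. The theorem goes further in three ways. First, both systems may be nonlinear and unbounded, both may vary, and both external inputs are present. Second, continuity of the operators is replaced by a weaker condition on their finite-horizon SRGs, and these may even jump by any amount below the separation margin. Third, the theorem gives an explicit incremental gain bound. The jump threshold and the gain bound are optimal. The proof rests on an identity between the infinite-horizon and finite-horizon margins of an arbitrary stable loop.

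Several ingredients have earlier sources. Gap homotopies come from nonlinear robust control and integral quadratic constraints \cite{GS97,RM97,Khong22}. The idea of proving boundedness first and then reading off an incremental bound from the SRGs appears in \cite[Theorem~3]{Chaffey24}. The Riemann sphere is classical for LTI systems \cite{Vinnicombe,Zhang}, and \cite{KrebbekxHard,Baron} already regard two sets containing $\infty$ as touching. The closest results to our identity that we know are the soft--hard equivalences for bounded systems and positive-negative multipliers \cite{Carrasco,Baron}, and the description of hard SRGs of LTI systems \cite{KrebbekxHard}. The identity needs no multiplier, linearity or open-loop boundedness.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:srg} places the SRG on the sphere and examines the theorem of \cite{CKS26}. Section~\ref{sec:main} states the results and illustrates them, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

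\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Signals and Systems}
Let $\lt$ be the real Hilbert space of square-integrable vector-valued signals on $[0,\infty)$, with norm $\norm{\cdot}_2$. The truncation $u_T=\GT u$ equals $u$ on $[0,T]$ and vanishes afterwards. We write $\norm{u}_T=\norm{u_T}_2$, and $\lte$ is the space of signals whose truncations all lie in $\lt$.

A \emph{system} is a map $\bP\colon\lte\to\lte$ with equal input and output dimensions that is causal ($\GT\bP=\GT\bP\GT$ for all $T$) and satisfies $\bP0=0$. It is \emph{bounded} if $\norm{\bP u}_2\le c\norm{u}_2$ on $\lt$ for some $c$. It is \emph{stable} if it restricts to a Lipschitz map of $\lt$ into itself. The Lipschitz constant is the incremental gain $\inorm{\bP}$. By causality, a stable system has the same Lipschitz bound in every seminorm $\norm{\cdot}_T$.

The extended graph and the extended inverse graph are
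\begin{align*}
\gra_e(\bP)&=\{(u,\bP u):u\in\lte\},\\
\gra_e^\dagger(\bP)&=\{(\bP u,u):u\in\lte\}.
\end{align*}
Their finite-energy elements form $\gra(\bP)$ and $\gra^\dagger(\bP)$. An \emph{increment} of one of these sets is a difference of two of its elements. Each set contains $0$, so each element is also an increment.

\subsection{Directed Gaps}
The incremental directed gap of \cite{CKS26} is
\begin{equation}\label{eq:gap}
\dI(\bP_0,\bP_1)=\limsup_{T\to\infty}\ \sup_{w}\ \inf_{v}\frac{\norm{w-v}_T}{\norm{v}_T},
\end{equation}
where $w$ and $v$ range over the increments of $\gra_e(\bP_1)$ and $\gra_e(\bP_0)$, respectively, with $w_T,v_T\ne0$. Using elements in place of increments gives the directed gap $\delta$ of \cite{GS97}. A path $\bP_\tau$, $\tau\in[0,1]$, is \emph{continuous} in one of these gaps if, for each $\tau$, the gap between $\bP_\tau$ and $\bP_\nu$, taken in either order, tends to zero as $\nu\to\tau$.

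\subsection{Feedback Stability}
The loop $\bP\fb\bC$ is described by
\[
u_1=d_1+y_2,\quad u_2=d_2+y_1,\quad y_1=\bP u_1,\quad y_2=\bC u_2.
\]
With $m=(u_1,y_1)$, $n=(y_2,u_2)$ and $e=(d_1,-d_2)$, these equations become
\begin{equation}\label{eq:loop}
e=m-n,\qquad m\in\gra_e(\bP),\quad n\in\gra_e^\dagger(\bC).
\end{equation}

\begin{definition}\label{def:stab}
The loop is \emph{well-posed} if \eqref{eq:loop} has exactly one solution for every $e\in\lte$ and the parallel projection $\bPi\colon e\mapsto m$ is causal. It is \emph{stable} if, in addition, $\bPi$ is stable.
\end{definition}

Since $(u_1,u_2)=m+(0,d_2)$, this agrees with \cite[Definition~3]{CKS26}. Both inputs are present unless we add the words ``with $d_2=0$'', which restrict attention to $e=(d_1,0)$.

Every pair $m\in\gra_e(\bP)$, $n\in\gra_e^\dagger(\bC)$ solves \eqref{eq:loop} for some $e$. Hence a stable loop satisfies
\begin{equation}\label{eq:b}
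\norm{v-v'}_T\ge b\max\{\norm{v}_T,\norm{v'}_T\},\quad b=\frac1{1+\inorm{\bPi}},
\end{equation}
for all $T$ and all increments $v$ of $\gra_e(\bP)$ and $v'$ of $\gra_e^\dagger(\bC)$.

\section{The Scaled Relative Graph on the Riemann Sphere}\label{sec:srg}

\subsection{SRG Definition}
For a nonzero pair $w=(u,y)\in\lt\times\lt$, let
\[
z(w)=\frac{\norm{y}_2}{\norm{u}_2}\exp\Big(j\arccos\frac{\langle u,y\rangle}{\norm{u}_2\norm{y}_2}\Big),
\]
with $z(w)=0$ if $y=0$ and $z(w)=\infty$ if $u=0$. This point lies in $\mathbb{S}=\{z:\operatorname{Im}z\ge0\}\cup\{\infty\}$. We give $\mathbb{S}$ the metric
\[
\rho(z,z')=\arcsin\frac{|z-z'|}{\sqrt{1+|z|^2}\sqrt{1+|z'|^2}},
\]
extended continuously to $\infty$. It is half the great-circle distance on the unit Riemann sphere, and it makes $\mathbb{S}$ compact. Distances to and between sets are infima, with value $\pi/2$ if a set is empty. Exchanging $u$ and $y$ acts on $\mathbb{S}$ as the isometry $z\mapsto1/\bar z$.

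The next lemma explains this choice of metric. Apart from the path in (ii), it is the real $2\times2$ case of a known description of the Bures angle between Gram matrices \cite{Uhlmann,Hubner}.

\begin{lemma}\label{lem:angle}
Let $w,w'\in\lt\times\lt$ be nonzero and let $r=\rho(z(w),z(w'))$.

(i) $\norm{w-w'}_2\ge\sin r\,\max\{\norm{w}_2,\norm{w'}_2\}$.

(ii) Suppose that $w,w'$ vanish after time $T$ and that $r<\pi/2$. Then there are $\lambda>0$ and a norm-continuous path $U_s$, $s\in[0,1]$, of orthogonal operators on $\lt$ that commute with $\GT$, with $U_0=\bI$, such that $V_s=\lambda^s\operatorname{diag}(U_s,U_s)$ satisfies
\[
\norm{w-V_1w'}_2=\sin r\,\norm{w}_2.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

With closures taken in $\mathbb{S}$, define
\begin{align*}
\cS(\bP)&=\operatorname{cl}\{z(v): v\ne0\text{ an increment of }\gra(\bP)\},\\
\cS_T(\bP)&=\operatorname{cl}\{z(v_T): v\text{ an increment of }\gra_e(\bP),\ v_T\ne0\}.
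\end{align*}
The inverse graphs give $\cS^\dagger(\bP)$ and $\cS_T^\dagger(\bP)$ in the same way. The planar sets $\srg(\bP)$ and $\srg^\dagger(\bP)$ of \cite{CKS26} consist of the finite nonzero points $z(v)$ and their conjugates, without closure. Up to the same conventions, $\bigcup_T\cS_T(\bP)$ is the hard SRG of \cite{CKS25}.

By Lemma~\ref{lem:angle}(i), $z(v_T)\to z(v)$ for nonzero $v\in\lt\times\lt$. Applying this to finite nets in the compact set $\cS(\bP)$ gives
\begin{equation}\label{eq:approx}
\rho(z,\cS_T(\bP))\to0\ \text{ as }T\to\infty,\text{ uniformly on }\cS(\bP).
\end{equation}

The \emph{margin} and the \emph{finite-horizon margin} of a loop are
\begin{align*}
\sigma(\bP,\bC)&=\rho\big(\cS(\bP),\cS^\dagger(\bC)\big),\\
\sigma_e(\bP,\bC)&=\inf_{T>0}\rho\big(\cS_T(\bP),\cS_T^\dagger(\bC)\big).
\end{align*}
The second formula uses the same horizon for both systems. If $\bP$ is time-invariant, delaying trajectories shows that $\cS_T(\bP)$ increases with $T$. By compactness, these sets then converge in Hausdorff distance to the closure of their union. For two time-invariant systems, $\sigma_e$ is therefore the spherical distance between the hard SRG and the inverse hard SRG.

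The following quantity will replace the gap.

\begin{definition}[SRG jump]
The \emph{jump} from $\bP_0$ to $\bP_1$ is
\[
\varepsilon(\bP_0,\bP_1)=\sup_{w\in\gra_e(\bP_1)\setminus\gra(\bP_1)}\limsup_{T\to\infty}\rho\big(z(w_T),\cS_T(\bP_0)\big).
\]
\end{definition}

The jump is at most the upper limit of the Hausdorff distance between $\cS_T(\bP_0)$ and $\cS_T(\bP_1)$. It can also be bounded without computing these sets.

\begin{proposition}\label{prop:gap}
For all systems $\bP_0,\bP_1$,
\[
\sin\varepsilon(\bP_0,\bP_1)\le\min\{\delta(\bP_0,\bP_1),\dI(\bP_0,\bP_1)\}.
\]
\end{proposition}
\begin{proof}
Let $\alpha$ exceed one of the gaps, and let $w\in\gra_e(\bP_1)\setminus\gra(\bP_1)$. For each large $T$ there is an increment $v$ of $\gra_e(\bP_0)$ with $v_T\ne0$ and $\norm{w-v}_T\le\alpha\norm{v}_T$. Lemma~\ref{lem:angle}(i) gives $\sin\rho(z(w_T),z(v_T))\le\alpha$.
\end{proof}

\begin{example}\label{ex:zero}
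Let $R(t)$ be a measurable family of orthogonal matrices and let $\lambda>0$. The system $\bP'u=\lambda R\bP(R^\top u/\lambda)$ has the same sets $\cS$ and $\cS_T$ as $\bP$, so $\varepsilon(\bP,\bP')=0$.

Next let $\bP$ be time-invariant and let $\bP'$ arise from it by a linear rescaling of time. Then $\cS(\bP')=\cS(\bP)$ and $\cS_T(\bP')=\cS_{cT}(\bP)$ for some $c>0$, so again the jump is zero. In particular, the jump between two delays $h,h'>0$ is zero. For $h\ne h'$ both gaps are at least $1$: a sinusoid of half-period $|h-h'|$ produces a trajectory of one delay whose truncations become orthogonal to the truncated graph of the other as $T\to\infty$. Thus a path without jumps can be discontinuous in both gaps at every point.
\end{example}

\subsection{Existing SRG Separation Theorem and Motivation}\label{sec:existing}
The main theorem of \cite{CKS26} asserts the following.

\begin{statement}[{\cite[Theorem~2]{CKS26}}]\label{st:cks}
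Assume that for some $L$,
\begin{multline}\label{eq:second}
\norm{(\bC u-\bC u')-(\bC v-\bC v')}_T\\
\le L\norm{(u-u')-(v-v')}_T
\end{multline}
for all $T$ and all $u,u',v,v'\in\lte$. Let $\bP_\tau$ be continuous in $\dI$. With $d_2=0$, let every $\bP_\tau\fb\bC$ be well-posed and let $\bP_0\fb\bC$ be stable. If
\begin{equation}\label{eq:planar}
\inf_{\tau\in(0,1]}\ \inf_{z\in\srg(\bP_\tau),\,z'\in\srg^\dagger(\bC)}|z-z'|>0,
\end{equation}
then $\bP_1\fb\bC$ with $d_2=0$ is stable.
\end{statement}

Condition \eqref{eq:second} holds only for linear stable systems. Taking $v=v'$ shows that $\bC$ is stable. Taking $u=v+u'$ and $v'=0$ shows that $\bC$ is additive, and a continuous additive map is linear. For linear stable $\bC$, the inputs $(d_1,d_2)$ and $(d_1+\bC d_2,0)$ produce the same $m$, so well-posedness and stability with $d_2=0$ coincide with the notions of Definition~\ref{def:stab}.

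Even for linear systems, \eqref{eq:planar} is too weak.

\begin{example}\label{ex:counter}
Take
\[
P_\tau(s)=\frac1{s+1-\tau},\qquad C(s)=-\frac{s}{s+1}.
\]
If $(u,y)\in\gra_e(\bP_\nu)$, then $(u+(\nu-\tau)y,y)\in\gra_e(\bP_\tau)$. Hence $\dI(\bP_\tau,\bP_\nu)\le|\nu-\tau|$. The loops are well-posed because $P_\tau$ is strictly proper. The nominal loop is stable, with characteristic polynomial $s^2+3s+1$.

On $\gra(\bP_\tau)$ we have $\langle u,y\rangle=(1-\tau)\norm{y}_2^2$, so $\srg(\bP_\tau)$ lies in $\operatorname{Re}z\ge0$. Since $\operatorname{Re}C(j\omega)=-|C(j\omega)|^2$, Parseval's identity places $\srg^\dagger(\bC)$ on the line $\operatorname{Re}z=-1$. All hypotheses of Statement~\ref{st:cks} therefore hold. However, at $\tau=1$ the transfer function from $d_1$ to $u_2=y_1$ is $(s+1)/(s(s+2))$, which is unstable.

Replacing $C$ by $-1/(s+1)$ makes the loop stable at $\tau=1$. Both controllers have the inverse SRG $\{-1+jy:y\ne0\}$, so the SRGs cannot distinguish the two cases.
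\end{example}

In this example $\cS(\bP_1)$ and $\cS^\dagger(\bC)$ meet at $\infty$. The margin $\sigma$ detects this contact, and the planar distance does not.

\section{Homotopy-Based SRG Separation for Two-Channel Feedback Stability}\label{sec:main}

\subsection{SRG Separation}
For a path of loops $\bP_\tau\fb\bC_\tau$, $\tau\in[0,1]$, write
\[
J(\tau,\nu)=\varepsilon(\bP_\tau,\bP_\nu)+\varepsilon(\bC_\tau,\bC_\nu).
\]
No system in the following main result needs to be bounded, linear or time-invariant.

\begin{theorem}[Spherical SRG separation]\label{thm:main}
Suppose that
\begin{equation}\label{eq:sep}
\sigma_*\coloneqq\inf_{\tau\in[0,1]}\sigma(\bP_\tau,\bC_\tau)>0
\end{equation}
and that the following conditions hold.

(i) For every $\tau$ (on one side only at the endpoints),
\[
\limsup_{\nu\uparrow\tau}J(\nu,\tau)<\sigma_*,\qquad
\limsup_{\nu\downarrow\tau}J(\tau,\nu)<\sigma_*.
\]

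(ii) $\bP_0\fb\bC_0$ is stable.

(iii) Every $\bP_\tau\fb\bC_\tau$ is well-posed.

\noindent Then every $\bP_\tau\fb\bC_\tau$ is stable, and its parallel projection satisfies
\begin{equation}\label{eq:gain}
\inorm{\bPi_\tau}\le\frac1{\sin\sigma(\bP_\tau,\bC_\tau)}\le\frac1{\sin\sigma_*}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Piecewise constant paths are allowed, so a finite chain of loops can serve as the homotopy. For instance, take a stable loop with positive margin and apply the changes of Example~\ref{ex:zero} to its two systems independently. The new loop, if well-posed, is stable with the same bound \eqref{eq:gain}.

Under (i), trajectories of neighbouring systems need not be close, so the usual gap perturbation argument is unavailable. We use the following identity instead.

\begin{theorem}[Margin identity]\label{thm:id}
For every well-posed loop,
\[
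\sigma_e(\bP,\bC)=
\begin{cases}
\sigma(\bP,\bC)&\text{if }\bP\fb\bC\text{ is stable},\\
0&\text{otherwise.}
\end{cases}
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Along the path in Theorem~\ref{thm:main}, the finite-horizon margin is thus either zero or at least $\sigma_*$. This explains the threshold in (i). The next example shows that neither this threshold nor the bound \eqref{eq:gain} can be improved, for any $\sigma_*\in(0,\pi/2)$.

\begin{example}\label{ex:sharp}
Let $k=\cot\sigma_*$, $\bC=0$ and
\[
P_0(s)=k\frac{s-1}{s+1},\qquad P_1(s)=k\frac{s+1}{s-1}.
\]
Then $\cS^\dagger(\bC)=\{\infty\}$. The sets $\cS(\bP_0)$ and $\cS(\bP_1)$ are nonempty and lie on the semicircle $|z|=k$, so both loops have margin $\arctan(1/k)=\sigma_*$. Both are well-posed. The first is stable with $\inorm{\bPi}=\sqrt{1+k^2}=1/\sin\sigma_*$, which is equality in \eqref{eq:gain}. The second is unstable.

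Narrow-band inputs show that $\cS(\bP_0)$ is the whole semicircle. The realization $\dot x=x+u$, $y=k(u+2x)$ of $\bP_1$ gives
\[
k^{-2}\norm{y}_T^2-\norm{u}_T^2=2x(T)^2\ge0.
\]
So $\cS_T(\bP_1)$ lies in $|z|\ge k$, and every such point is within $\pi/2-\arctan k=\sigma_*$ of the semicircle. By \eqref{eq:approx}, $\varepsilon(\bP_0,\bP_1)\le\sigma_*$. The path equal to $\bP_0$ for $\tau<1$ and to $\bP_1$ at $\tau=1$ shows that Theorem~\ref{thm:main} fails if ``$<$'' is replaced by ``$\le$'' in (i).
\end{example}

\subsection{Gap Homotopies}
For gap-continuous paths, condition (i) holds automatically and the requirements at $\tau=0$ can be relaxed.

\begin{corollary}\label{cor:gap}
Let each of the paths $\bP_\tau$ and $\bC_\tau$ be continuous in $\dI$ or in $\delta$. Suppose that every $\bP_\tau\fb\bC_\tau$ is well-posed and that
\begin{equation}\label{eq:sep0}
\inf_{\tau\in(0,1]}\sigma(\bP_\tau,\bC_\tau)>0.
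\end{equation}
Suppose also that one of the following holds.

(a) $\bP_0\fb\bC_0$ is stable.

(b) $\bC_0$ is stable, $\bP_0\fb\bC_0$ with $d_2=0$ is bounded, and $\sigma(\bP_0,\bC_0)>0$.

\noindent Then for every $\tau\in(0,1]$ the loop $\bP_\tau\fb\bC_\tau$ is stable, with $\inorm{\bPi_\tau}\le1/\sin\sigma(\bP_\tau,\bC_\tau)$.
\end{corollary}
\begin{proof}See Appendix.\end{proof}

Case (b) gives the relaxation of \eqref{eq:second} to stability that was anticipated in \cite{CKS26}, with a two-channel conclusion. It uses spherical separation on all of $[0,1]$ and well-posedness for both inputs. Case (a) dispenses with open-loop stability altogether. The planar conditions are related to \eqref{eq:sep0} as follows.

\begin{proposition}\label{prop:planar}
Let $\bC_\tau=\bC$ be fixed, nonzero and stable. Each of the following implies \eqref{eq:sep0}.

(a) Condition \eqref{eq:planar} holds, and at least one of the sets $\bigcup_{\tau\in(0,1]}\srg(\bP_\tau)$ and $\srg^\dagger(\bC)$ is bounded.

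(b) Condition \eqref{eq:planar} holds with $\srg^\dagger(\bP_\tau)$ and $\srg(\bC)$ in place of $\srg(\bP_\tau)$ and $\srg^\dagger(\bC)$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Corollary~\ref{cor:gap}(a) therefore contains Statement~\ref{st:cks} except when both sets are unbounded, which is the situation of Example~\ref{ex:counter}. It contains in full the variant with the two SRGs interchanged that is mentioned in \cite{CKS26}.

\subsection{Well-Posedness Along the Path}
For Lipschitz deformations of the graphs, well-posedness becomes a conclusion. The contraction argument is classical; compare \cite[Theorem~1]{GS97} and \cite[Theorem~2]{Chaffey24}. Here the SRG margin supplies the step size.

\begin{proposition}\label{prop:wp}
Let $\bP_0\fb\bC_0$ be stable. Let $\Phi$ map $\gra_e(\bP_0)$ onto $\gra_e(\bP_1)$ and let $\Psi$ map $\gra_e^\dagger(\bC_0)$ onto $\gra_e^\dagger(\bC_1)$, both fixing $0$. Suppose that $\Phi-\bI$ and $\Psi-\bI$ are Lipschitz in every seminorm $\norm{\cdot}_T$, with constants $\alpha$ and $\beta$ independent of $T$. If $\alpha+\beta<\sin\sigma(\bP_0,\bC_0)$, then $\bP_1\fb\bC_1$ is well-posed and stable.
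\end{proposition}
\begin{proof}See Appendix.\end{proof}

\subsection{Illustrative Example}
We treat a loop of two exponentially unstable nonlinear systems, chosen so that each hypothesis can be checked by hand. For $a\in[-1,1]$, let $\bH_a$ have transfer function $3\frac{s+1}{s-a}I$. Let $\bG_1,\bG_2$ be any stable systems with $\inorm{\bG_i}\le1$, and put
\[
\bP=\bH_1+\bG_1,\qquad \bC=\bH_1+\bG_2.
\]
If $\boldsymbol{L}$ has transfer function $I/(s+1)$, then
\begin{equation}\label{eq:Ha}
\gra_e(\bH_a)=\big\{\big(\tfrac13(y-(1+a)\boldsymbol{L}y),\,y\big):y\in\lte\big\}.
\end{equation}
Because $|j\omega-a|\le|j\omega+1|$, finite-energy increments of $\bH_a$ have gain at least $3$. Those of $\bH_a+\mu\bG_i$, $\mu\in[0,1]$, have gain at least $2$. For any loop of two such systems, the SRG lies in $|z|\ge2$ and the inverse SRG in $|z|\le1/2$. Hence
\[
\sin\sigma\ge\sin(\arctan2-\arctan\tfrac12)=\tfrac35.
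\]

Start from the stable loop $\bH_{-1}\fb\bH_{-1}=3\bI\fb3\bI$. Increase $a$ to $1$ in three equal steps. By \eqref{eq:Ha}, the maps that keep $y$ fixed have $\alpha=\beta=2/9$. Then increase $\mu$ from $0$ to $1$ in four equal steps. The maps that keep $u$ fixed have $\alpha=\beta=1/4$. By Proposition~\ref{prop:wp}, $\bP\fb\bC$ is well-posed and stable.

Now let the $\bG_i$ be memoryless, given by $1$-Lipschitz functions $g_i$. Replace $\bP$ by $R\bP R^\top$, where the orthogonal matrix $R(t)$ is measurable and may vary arbitrarily fast. The feedthrough maps $u\mapsto3u+Rg_1(R^\top u)$ and $u\mapsto3u+g_2(u)$ have $\frac12$-Lipschitz inverses, so the algebraic loop is solved by a contraction. The state equations are then globally Lipschitz, and the loop is well-posed. By Example~\ref{ex:zero}, this change has zero jump and preserves the margin. Theorem~\ref{thm:main} gives stability with $\inorm{\bPi}\le5/3$ for every $R$.

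\section{Conclusion}\label{sec:concl}
Uniform SRG separation on the Riemann sphere carries two-channel stability along a path of well-posed loops whose SRG jumps are smaller than the margin. Both systems may be nonlinear and unbounded, and the jump threshold and the gain bound are optimal. The underlying reason is that a stable loop has the same margin over common finite horizons as over the infinite horizon.

\appendix
We first prove Lemma~\ref{lem:angle} and the margin identity. A robust stability theorem follows from them and yields the main result.

\subsection{Angle Estimates}
\emph{Proof of Lemma~\ref{lem:angle}:}
Regard $\mathbb{C}$ as a real Euclidean plane. Choose a real-linear isometry $E\colon\mathbb{C}\to\lt$ with $w=(Ep,Eq)$ for some $p,q\in\mathbb{C}$. After composing $E$ with conjugation if necessary, $\operatorname{Im}(\bar pq)\ge0$, and then $z(w)=q/p$. Choose $E',p',q'$ for $w'$ in the same way. Put
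\[
A=|\bar pp'+\bar qq'|,\qquad B=|pp'+qq'|.
\]
Lagrange's identity reads $A^2+|pq'-qp'|^2=\norm{w}_2^2\norm{w'}_2^2$. Together with the definition of $\rho$, it gives $A=\cos r\,\norm{w}_2\norm{w'}_2$. Expanding the squares gives
\[
A^2-B^2=4\operatorname{Im}(\bar pq)\operatorname{Im}(\bar p'q')\ge0.
\]

(i) The map $Q=E^*E'$ is a real-linear contraction of $\mathbb{C}$, and
\[
\langle w,w'\rangle=\operatorname{Re}(\bar p\,Qp'+\bar q\,Qq').
\]
By its singular value decomposition, $Q$ is a convex combination of rotations $\zeta\mapsto e^{j\phi}\zeta$ and reflections $\zeta\mapsto e^{j\phi}\bar\zeta$. The right-hand side is at most $A$ for a rotation and at most $B\le A$ for a reflection. Therefore
\[
\norm{w-w'}_2^2\ge\norm{w}_2^2-2\cos r\,\norm{w}_2\norm{w'}_2+\norm{w'}_2^2.
\]
Completing the square in either norm proves (i).

(ii) Choose $E$ and $E'$ with ranges in a five-dimensional subspace $X$ of $\GT\lt$. Choose $\phi$ with $e^{j\phi}(\bar pp'+\bar qq')=A$. The isometry $E'\zeta\mapsto E(e^{j\phi}\zeta)$ extends to an orthogonal map $U_1$ of $X$. Changing its sign on one direction orthogonal to the range of $E'$, if necessary, makes $\det U_1=1$.

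The group $SO(5)$ is path-connected, so a path $U_s$ in it joins the identity to $U_1$. Extend $U_s$ by the identity on $X^\perp$. It commutes with $\GT$ because $X\subset\GT\lt$. By construction, $\langle w,\operatorname{diag}(U_1,U_1)w'\rangle=A$. The choice $\lambda=\cos r\,\norm{w}_2/\norm{w'}_2$ gives the stated equality. \hfill$\blacksquare$

\begin{lemma}\label{lem:soft}
Let $\bP\fb\bC$ be well-posed with margin $\sigma>0$, and suppose that $\bPi$ maps $\lt$ into $\lt$. Then the loop is stable, and both $\bPi$ and $\bPi-\bI$ have incremental gain at most $1/\sin\sigma$.
\end{lemma}
\begin{proof}
For two inputs in $\lt$, the differences $\Delta m$ and $\Delta n$ of the solutions of \eqref{eq:loop} are increments of $\gra(\bP)$ and $\gra^\dagger(\bC)$. Thus
\[
\norm{\Delta e}_2\ge\sin\sigma\,\max\{\norm{\Delta m}_2,\norm{\Delta n}_2\}.
\]
This follows from Lemma~\ref{lem:angle}(i) if both increments are nonzero, and it is immediate otherwise.
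\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}
By \eqref{eq:approx} and its version for inverse graphs, $\sigma_e\le\sigma$. If $\sigma_e>0$, then Lemma~\ref{lem:angle}(i) applied to truncations gives $\sin\sigma_e\norm{\Delta m}_T\le\norm{\Delta e}_T$ for all $T$ and all pairs of solutions of \eqref{eq:loop}. The loop is then stable.

It remains to prove $\sigma_e\ge\sigma$ for a stable loop with $\sigma>0$. Fix $T>0$, $m^1,m^2\in\gra_e(\bP)$ and $n^1,n^2\in\gra_e^\dagger(\bC)$ such that
\[
w=(m^1-m^2)_T\ne0,\qquad w'=(n^1-n^2)_T\ne0.
\]
We must show that $r=\rho(z(w),z(w'))\ge\sigma$, and we may assume $r<\pi/2$. Take $\lambda$ and $V_s$ from Lemma~\ref{lem:angle}(ii). The plan is to turn the inverse graph of $\bC$ by $V_1$, which preserves its SRG, and to use the resulting loop to continue $m^1,m^2$ beyond $T$ with finite energy.

The turned loop need not be causal, but a weaker property suffices. Call a map on $\lt$ \emph{$T$-causal} if inputs that agree on $[0,T]$ have outputs that agree on $[0,T]$, for this one value of $T$. The property is preserved by sums, compositions and pointwise limits.

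\emph{Step 1: A uniform lower bound.}
For $e\in\lt$, put
\[
M(e)=\bPi e\in\gra(\bP),\qquad N(e)=\bPi e-e\in\gra^\dagger(\bC),
\]
and let $F_s=M-V_sN$. These maps are Lipschitz and $T$-causal, and $F_0=\bI$. Let $\Delta$ denote the difference of the values at two arguments. Since $z(V_sv)=z(v)$ for every $v\ne0$, Lemma~\ref{lem:angle}(i) gives
\begin{equation}\label{eq:lower}
\norm{\Delta F_s}_2\ge\sin\sigma\,\max\{\norm{\Delta M}_2,\lambda^s\norm{\Delta N}_2\}.
\end{equation}
This also holds when $\Delta M$ or $\Delta N$ vanishes. As $\Delta e=\Delta M-\Delta N$, we obtain
\[
\norm{\Delta F_s}_2\ge c\norm{\Delta e}_2,\qquad c=\tfrac12\min\{1,\lambda\}\sin\sigma,
\]
for all $s\in[0,1]$.

\emph{Step 2: $F_1$ is bijective with a $T$-causal inverse.}
Suppose that $F_s$ has this property and that $\norm{V_t-V_s}\,\inorm{N}\le c/2$. The equation $F_t(x)=f$ is equivalent to
\[
x=F_s^{-1}\big(f+(V_t-V_s)N(x)\big).
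\]
By Step~1, $F_s^{-1}$ is $1/c$-Lipschitz, so the right-hand side is a contraction in $x$ on $\lt$. Hence $F_t$ is bijective. Each fixed-point iterate starting from $x=0$ is a $T$-causal function of $f$, and so is the limit $F_t^{-1}(f)$. The path $V_s$ is uniformly continuous, so finitely many such steps lead from $F_0$ to $F_1$.

\emph{Step 3: Continuation beyond $T$.}
For $i=1,2$, let $e^i=(m^i-n^i)_T$. Causality of $\bPi$ gives $M(e^i)_T=m^i_T$ and $N(e^i)_T=n^i_T$. Define
\[
f^i=F_1(e^i)_T=m^i_T-V_1n^i_T,\qquad \hat e^i=F_1^{-1}(f^i).
\]
The signals $f^i$ and $F_1(e^i)$ agree on $[0,T]$. By Step~2, so do $\hat e^i$ and $e^i$, and therefore $M(\hat e^i)_T=m^i_T$. Using \eqref{eq:lower} and then Lemma~\ref{lem:angle}(ii),
\begin{align*}
\sin\sigma\,\norm{w}_2&\le\sin\sigma\,\norm{M(\hat e^1)-M(\hat e^2)}_2\le\norm{f^1-f^2}_2\\
&=\norm{w-V_1w'}_2=\sin r\,\norm{w}_2.
\end{align*}
Thus $r\ge\sigma$. Taking closures and the infimum over $T$ gives $\sigma_e\ge\sigma$. \hfill$\blacksquare$

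\subsection{Two-Channel Robust Feedback Stability}
\begin{theorem}\label{thm:step}
Let $\bP_0\fb\bC_0$ be stable, and let $\bP_1\fb\bC_1$ be well-posed with $\sigma(\bP_1,\bC_1)>0$. If
\begin{equation}\label{eq:step}
\varepsilon(\bP_0,\bP_1)+\varepsilon(\bC_0,\bC_1)<\sigma(\bP_0,\bC_0),
\end{equation}
then $\bP_1\fb\bC_1$ is stable and $\inorm{\bPi_1}\le1/\sin\sigma(\bP_1,\bC_1)$.
\end{theorem}

Condition \eqref{eq:step} is an SRG counterpart of the arcsine condition for simultaneous gap perturbations \cite{QD,Zhao}.

\begin{proof}
By Lemma~\ref{lem:soft}, it suffices to show that $\bPi_1$ maps $\lt$ into $\lt$. Suppose that $e\in\lt$ and $m=\bPi_1e\notin\lt$. Then $n=m-e\notin\lt$, and Lemma~\ref{lem:angle}(i) gives
\[
\sin\rho(z(m_T),z(n_T))\le\norm{e}_2/\norm{m}_T\to0.
\]
For all large $T$, Theorem~\ref{thm:id} and the triangle inequality give
\begin{align*}
\sigma(\bP_0,\bC_0)&\le\rho\big(\cS_T(\bP_0),\cS_T^\dagger(\bC_0)\big)\\
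&\le\rho\big(z(m_T),\cS_T(\bP_0)\big)+\rho\big(z(m_T),z(n_T)\big)\\
&\quad+\rho\big(z(n_T),\cS_T^\dagger(\bC_0)\big).
\end{align*}
The first term has upper limit at most $\varepsilon(\bP_0,\bP_1)$, and the second tends to zero. The third has upper limit at most $\varepsilon(\bC_0,\bC_1)$, because exchanging input and output is an isometry of $\mathbb{S}$. This contradicts \eqref{eq:step}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and the Remaining Results}
\emph{Proof of Theorem~\ref{thm:main}:}
Let $t$ be the supremum of those $\tau$ for which all loops with index in $[0,\tau]$ are stable. We first show that the loop at $t$ is stable. For $t=0$ this is (ii). For $t>0$, condition (i) provides $\nu<t$ with $J(\nu,t)<\sigma_*$. The loop at $\nu$ is stable, so Theorem~\ref{thm:step} applies by \eqref{eq:sep} and (iii).

If $t<1$, then $J(t,\nu)<\sigma_*$ for all $\nu>t$ close to $t$. These loops are stable by Theorem~\ref{thm:step}, contrary to the definition of $t$. Hence $t=1$. Lemma~\ref{lem:soft} gives \eqref{eq:gain}. \hfill$\blacksquare$

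\emph{Proof of Corollary~\ref{cor:gap}:}
We first reduce (b) to (a). Let $d_1,d_2\in\lt$ produce $m=(u_1,y_1)$ in the nominal loop. The same $m$ is produced by the inputs $(d_1',0)$, where
\[
d_1'=d_1+\bC_0(d_2+y_1)-\bC_0y_1.
\]
For all $T$ we have $\norm{d_1'}_T\le\norm{d_1}_2+\inorm{\bC_0}\norm{d_2}_2$. Hence $d_1'\in\lt$, and so $m\in\lt$. Lemma~\ref{lem:soft} now gives (a).

Assume (a), and take $b$ from \eqref{eq:b} for the nominal loop. Choose $\nu\in(0,1)$ so that, for $\tau\in(0,\nu]$, the relevant gaps from $\bP_0$ to $\bP_\tau$ and from $\bC_0$ to $\bC_\tau$ are below $b/4$. Suppose that such a loop has a solution $m-n=e\in\lt$ with $m\notin\lt$, and hence $n\notin\lt$. For each large $T$, there are increments $v$ of $\gra_e(\bP_0)$ and $v'$ of $\gra_e^\dagger(\bC_0)$ with
\[
\norm{m-v}_T\le\tfrac b4\norm{v}_T,\qquad\norm{n-v'}_T\le\tfrac b4\norm{v'}_T.
\]
Put $\eta=\max\{\norm{v}_T,\norm{v'}_T\}$. Then \eqref{eq:b} gives $b\eta\le b\eta/2+\norm{e}_2$. So $\norm{m}_T\le(1+b/4)\,2\norm{e}_2/b$ for all large $T$, a contradiction.

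By Lemma~\ref{lem:soft}, the conclusion holds on $(0,\nu]$. On $[\nu,1]$ it follows from Theorem~\ref{thm:main}, since both upper limits in (i) vanish by Proposition~\ref{prop:gap}. \hfill$\blacksquare$

\emph{Proof of Proposition~\ref{prop:planar}:}
Suppose that \eqref{eq:sep0} fails. By compactness, there are $\tau_k\in(0,1]$ and nonzero increments $v_k$ of $\gra(\bP_{\tau_k})$ and $v_k'$ of $\gra^\dagger(\bC)$ such that $z(v_k)$ and $z(v_k')$ have a common limit $z_*$. Since $|z(v_k')|\ge1/\inorm{\bC}$, we have $z_*\ne0$. If $z_*$ is finite, these points eventually belong to the planar SRGs, which contradicts the separation in both (a) and (b).

So $z_*=\infty$. Each $z(v_k)$ is finite because $\bP_{\tau_k}$ is single-valued. Hence $\bigcup_\tau\srg(\bP_\tau)$ is unbounded.

The set $\srg^\dagger(\bC)$ is also unbounded. This is clear unless some $z(v_k')$ equals $\infty$, that is, unless $\bC u=\bC u'$ for some $u\ne u'$ in $\lt$. In that case choose $u''\in\lt$ with $\bC u''\ne\bC u$. Let $u_*$ be the last point on the segment from $u$ to $u''$ at which $\bC$ takes the value $\bC u$. One of $u,u'$ differs from $u_*$. Comparing it with points just beyond $u_*$ gives nonzero output increments that tend to zero, while the input increments stay away from zero.

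Both sets are thus unbounded, which contradicts (a). Their inverses both accumulate at $0$, which contradicts (b). \hfill$\blacksquare$

\emph{Proof of Proposition~\ref{prop:wp}:}
On $\lte$, put $M=\bPi_0$, $N=\bPi_0-\bI$ and
\[
K=(\Phi-\bI)M-(\Psi-\bI)N.
\]
By Lemma~\ref{lem:soft}, $K$ is Lipschitz in every $\norm{\cdot}_T$ with constant $\kappa=(\alpha+\beta)/\sin\sigma(\bP_0,\bC_0)<1$. The equation $x+K(x)=e$ therefore has a unique solution on each $[0,T]$, and these solutions are consistent. So $\bI+K$ is a bijection of $\lte$ whose inverse is $1/(1-\kappa)$-Lipschitz in every $\norm{\cdot}_T$.

Because $\Phi$ and $\Psi$ are onto, each pair in $\gra_e(\bP_1)\times\gra_e^\dagger(\bC_1)$ has the form $(\Phi M(x),\Psi N(x))$ for some $x$. The difference of its two entries is $x+K(x)$. Hence \eqref{eq:loop} has a unique solution for the new loop, and $\bPi_1=\Phi M(\bI+K)^{-1}$. This map fixes $0$ and is Lipschitz in every $\norm{\cdot}_T$, uniformly in $T$. It is therefore causal and stable. \hfill$\blacksquare$

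\begin{thebibliography}{99}
\bibitem{Ryu} E.~K. Ryu, R.~Hannah, and W.~Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol.~194, pp.~569--619, 2022.
\bibitem{Chaffey23} T.~Chaffey, F.~Forni, and R.~Sepulchre, ``Graphical nonlinear system analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~10, pp.~6067--6081, 2023.
\bibitem{Pates} R.~Pates, ``The scaled relative graph of a linear operator,'' arXiv:2106.05650, 2021.
\bibitem{Nauta} T.~Nauta and R.~Pates, ``Computable characterisations of scaled relative graphs of closed operators,'' arXiv:2511.08420, 2025.
\bibitem{KrebbekxHard} J.~P.~J. Krebbekx, E.~Baron-Prada, R.~T\'oth, and A.~Das, ``Computing the hard scaled relative graph of LTI systems,'' arXiv:2511.17297, 2025.
\bibitem{Chaffey24} T.~Chaffey, A.~Kharitenko, F.~Forni, and R.~Sepulchre, ``A homotopy theorem for incremental stability,'' arXiv:2412.01580, 2024.
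\bibitem{CKS25} C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Soft and hard scaled relative graphs for nonlinear feedback stability,'' arXiv:2504.14407, 2025.
\bibitem{KrebbekxSISO} J.~P.~J. Krebbekx, R.~T\'oth, and A.~Das, ``On the Nyquist criterion and the scaled relative graph for SISO systems: A generalized circle criterion,'' arXiv:2507.15564, 2025.
\bibitem{CKS26} C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Scaled relative graph separation for unbounded nonlinear systems,'' arXiv:2611.29657, 2026.
\bibitem{GS97} T.~T. Georgiou and M.~C. Smith, ``Robustness analysis of nonlinear feedback systems: An input-output approach,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~9, pp.~1200--1221, 1997.
\bibitem{RM97} A.~Rantzer and A.~Megretski, ``System analysis via integral quadratic constraints: Part II,'' Lund Institute of Technology, Tech. Rep. TFRT-7559, 1997.
\bibitem{Khong22} S.~Z. Khong, ``On integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~3, pp.~1603--1608, 2022.
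\bibitem{Vinnicombe} G.~Vinnicombe, ``Frequency domain uncertainty and the graph topology,'' \emph{IEEE Trans. Autom. Control}, vol.~38, no.~9, pp.~1371--1383, 1993.
\bibitem{Zhang} D.~Zhang, X.~Yang, A.~Ringh, and L.~Qiu, ``The phantom of Davis-Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems,'' arXiv:2507.19918, 2025.
\bibitem{Baron} E.~Baron-Prada, J.~P.~J. Krebbekx, A.~Anta, and F.~D\"orfler, ``Scaled graph containment for feedback stability: Soft-hard equivalence and conic regions,'' arXiv:2604.05567, 2026.
\bibitem{Carrasco} J.~Carrasco and P.~Seiler, ``Conditions for the equivalence between IQC and graph separation stability results,'' arXiv:1704.04816, 2017.
\bibitem{Uhlmann} A.~Uhlmann, ``The `transition probability' in the state space of a $*$-algebra,'' \emph{Rep. Math. Phys.}, vol.~9, pp.~273--279, 1976.
\bibitem{Hubner} M.~H\"ubner, ``Explicit computation of the Bures distance for density matrices,'' \emph{Phys. Lett. A}, vol.~163, pp.~239--242, 1992.
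\bibitem{QD} L.~Qiu and E.~J. Davison, ``Feedback stability under simultaneous gap metric uncertainties in plant and controller,'' \emph{Syst. Control Lett.}, vol.~18, no.~1, pp.~9--22, 1992.
\bibitem{Zhao} D.~Zhao, S.~Z. Khong, and L.~Qiu, ``Stabilization of cascaded two-port networked systems with simultaneous nonlinear uncertainties,'' arXiv:2008.02152, 2020.
\end{thebibliography}

\end{document}
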